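\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\arginf}{arg\,inf}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}

\title{\LARGE\textbf{Every Fokker-Planck Equation Has a JKO Canonical Form\\ in One More Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal recursion of Jordan, Kinderlehrer and Otto (JKO) solves the Fokker-Planck equation of a system with gradient drift and isotropic noise. We ask which other systems it can solve after a time-varying change of coordinates, assuming smooth coefficients with bounded derivatives and bounded noise intensity. If the noise is degenerate, the answer is all of them. There are homeomorphisms of the state space and a time-varying potential, independent of the step size and of the initial density, for which the recursion with the Euclidean Wasserstein metric converges in $L^1$ to the solution. No gradient structure, invariant measure or H\"ormander condition is required. If the noise is uniformly nondegenerate, homeomorphisms achieve nothing beyond the smooth case: the diffusion metric must be flat, and the drift must be a gradient plus a rigid motion. Hence appending one idle state brings every system to JKO canonical form, and in general this state cannot be dispensed with. The coordinates are built by convex integration, and the potential by inserting thin moving walls.
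\end{abstract}

\section{Introduction}
Let the state $x\in\R^n$ of a system obey the It\^o stochastic differential equation (SDE)
\begin{equation}
\dd x=f(x)\,\dd t+g(x)\,\dd w,\qquad x(0)\sim\rho_0, \label{sde}
\end{equation}
where $w$ is a Wiener process in $\R^m$. To propagate the uncertainty in $x$ is to solve the Fokker-Planck-Kolmogorov (FPK) equation
\begin{equation}
\frac{\partial\rho}{\partial t}=-\nabla\cdot(\rho f)+\frac12\sum_{i,j}\frac{\partial^2}{\partial x_i\partial x_j}(\rho gg^\top)_{ij} \label{fpk}
\end{equation}
for its probability density function (PDF). For the special system
\begin{equation}
\dd y=-\nabla\psi\,\dd t+\sqrt2\,\dd w, \label{canon}
\end{equation}
Jordan, Kinderlehrer and Otto \cite{jko} obtained the solution as the limit, for $h\downarrow0$, of the proximal recursion
\begin{equation}
\mu_k=\arginf_{\mu}\ \frac12W^2(\mu,\mu_{k-1})+h\int(\psi+\log\mu)\,\mu\,\dd y, \label{jko}
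\end{equation}
where $W$ is the Euclidean 2-Wasserstein metric.

Caluya and Halder \cite{ch} call (\ref{canon}) the \emph{JKO canonical form} (we normalize their parameter $\beta$ to one) and build a meshless solver on (\ref{jko}). To treat a system that is not of this form, they apply the time-varying linear transformations of Halder and Georgiou \cite{hg}, which symmetrize the drift of a stable linear system. This suggests a general question. Which FPK equations can be solved by (\ref{jko}) after a time-varying change of coordinates $y=\Phi_t(x)$? The coordinates and the potential must not depend on $\rho_0$, since otherwise they could simply encode the solution.

The deterministic case shows both the idea and the difficulty. For skew-symmetric $\Omega$, the flow $\dot x=\Omega x-\nabla\Psi(x)$ becomes a gradient descent in the rotating coordinates $y=e^{-t\Omega}x$. Indeed any drift can be removed by moving with its flow. In the presence of noise, however, a motion that is not rigid distorts the diffusion matrix. Moreover, by It\^o's formula, a smooth change of coordinates preserves the rank of $g$, and for full rank it preserves the curvature of the metric $(gg^\top)^{-1}$.

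Existing extensions of (\ref{jko}) therefore change the transport cost. One uses a Riemannian cost for state-dependent noise \cite{lisini,tschiderer}, possibly depending on time \cite{kopfer}, a sub-Riemannian cost on Carnot groups \cite{as}, and costs depending on $h$ for the Kramers equation and other non-gradient systems \cite{dpz,adr}.

In this paper we keep the Euclidean cost, give up smoothness of the coordinates, and obtain the following answer.
\begin{itemize}
\item If $\rank g<n$, then (\ref{fpk}) is always solved by (\ref{jko}) in suitable time-varying coordinates on $\R^n$ (Theorem \ref{main}). Hence every FPK equation is, after one idle state is appended (Corollary \ref{idle}). Smooth systems of the form (\ref{canon}) approximate it arbitrarily well (Corollary \ref{dense}).
\item If $gg^\top$ is uniformly positive definite, then the only coordinates that work are smooth, flatten the noise, and move rigidly (Theorem \ref{rigid}).
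\end{itemize}
The mechanism behind the first statement is as follows. A Brownian particle between closely spaced walls diffuses only along them, and is carried along when they move. Walls thus produce degenerate noise and a drift transverse to it. The spare direction also leaves room to fold the coordinates until the noise has the right intensity and the drift has no component along it.

Several ingredients are borrowed. The folding is convex integration by laminates \cite{gromov,ms}; the closest geometric result is Le Donne's path-isometric embedding of sub-Riemannian manifolds into Euclidean spaces of higher dimension \cite{ledonne}. That an irregular measure can suppress diffusion in some directions is known from \cite{bbs}, and a density theorem for symmetric diffusion energies appears in \cite{cs}. The convergence proof combines a De Giorgi type energy inequality \cite{ags} with the relative entropy method \cite{yau}.

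\section{Preliminaries}
Let $\mathscr D_2$ be the set of PDFs $\varrho$ on $\R^n$ with $M(\varrho):=\int|x|^2\varrho<\infty$, and put $H(\varrho):=\int\varrho\log\varrho$. Comparison with a Gaussian gives $H\ge-\epsilon M-C_\epsilon$ for each $\epsilon>0$.

\begin{definition}
The Kullback-Leibler divergence is $D_{\rm KL}(\varrho\,\|\,\rho):=\int\varrho\log(\varrho/\rho)$. By Pinsker's inequality it is at least $\frac12\|\varrho-\rho\|_1^2$.
\end{definition}

\begin{definition}
The squared 2-Wasserstein metric $W^2(\mu,\mu')$ is the infimum of $\int|y-y'|^2\dd\pi$ over all couplings $\pi$ of $\mu$ and $\mu'$.
\end{definition}

We fix a horizon $T>0$ and assume the following throughout.

\begin{assumption}\label{A}
The coefficients $f,g$ are smooth, their derivatives of each positive order are bounded, and $g$ is bounded.
\end{assumption}

With $\sigma:=g/\sqrt2$, $a:=\sigma\sigma^\top$ and $b:=f-\nabla\cdot a$, equation (\ref{fpk}) reads
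\begin{equation}
\partial_t\rho=\nabla\cdot(a\nabla\rho)-\nabla\cdot(b\rho). \label{div}
\end{equation}
Its solution $S_t\rho_0$ is the PDF of $x(t)$, and $S_t$ does not increase $L^1$ distances. We use two standard facts.

(F1) Let $\mathscr S$ be the set of smooth positive PDFs that are proportional to $(1+|x|^2)^{-n-1}$ for large $|x|$. It is $L^1$-dense in $\mathscr D_2$. For $\rho_0\in\mathscr S$, the solution $\rho=S_t\rho_0$ is smooth on $[0,T]\times\R^n$, with
\[
C^{-1}\rho_0\le\rho\le C\rho_0,\qquad |\nabla\rho|+|\nabla^2\rho|\le C\rho .
\]
This follows from the Feynman-Kac formula $\rho(t,x)=\mathbb E[\rho_0(Z_t)\exp(-\int_0^t\nabla\cdot b(Z_r)\dd r)]$, where $\dd Z=(\nabla\cdot a-b)\dd t+g\,\dd w$ and $Z_0=x$. Indeed, the $x$-derivatives of $Z_t$ have bounded moments, and $\mathbb E(1+|Z_t|^2)^p\le C_p(1+|x|^2)^p$ for all real $p$ \cite{kunita}.

(F2) Suppose $a$ is uniformly positive definite. For $x$ in a bounded set and $\tau\le1$, the transition density satisfies $p_\tau(x,\cdot)\le C\tau^{-n/2}$, $\int|x'-x|^2p_\tau(x,x')\dd x'\le C\tau$, and $p_\tau(x,x')\ge C^{-1}\tau^{-n/2}$ for $|x'-x|\le2\sqrt\tau$. This follows from the two-sided Gaussian bounds in \cite{mpz}.

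\subsubsection*{Notations}
We write $D$ for the spatial Jacobian, $\|\cdot\|$ for the operator norm, $\#$ for push-forward, $[\cdot]_+$ for the positive part, and $|\cdot|$ for both the Euclidean norm and Lebesgue measure. For a function $\theta(t,y)$, we denote by $\theta\circ\Phi$ the function $\theta(t,\Phi_t(x))$, and by $\dd\theta$ the space-time gradient $(\partial_t\theta,\nabla\theta)$. We fix $\omega_1\in C_c^\infty(\R^n;[0,1])$ equal to one on the unit ball, and put $\omega_R(x):=\omega_1(x/R)$ for $R\in\mathbb N$. Constants $C$ may change from line to line.

\section{JKO Canonical Form}
\begin{definition}\label{chart}
A \emph{chart} is a jointly continuous family of homeomorphisms $\Phi_t$ of $\R^n$, $t\in[0,T]$, with
\[
C^{-1}|x|-C\le|\Phi_t(x)|\le C|x|+C,
\]
that moves at finite speed in the following sense. For some smooth vector field $\bar b$ with bounded Jacobian, every solution of $\dot x=\bar b(x)$ satisfies $|\Phi_t(x_t)-\Phi_s(x_s)|\le C(1+|x_s|)|t-s|$.
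\end{definition}

Let $U\ge0$ be smooth with bounded Hessian, and consider the free energy $F(\varrho):=\int U\varrho+H(\varrho)$. Given a starting time $s\in[0,T)$ and $\varrho_0\in\mathscr D_2$, put $t_k:=s+kh$. For $t_k\le T$ define
\begin{equation}
\varrho_k=\arginf_{\varrho\in\mathscr D_2}\ \frac12W^2\big(\Phi_{t_k\#}\varrho,\ \Phi_{t_{k-1}\#}\varrho_{k-1}\big)+hF(\varrho). \label{rec}
\end{equation}
As in \cite{jko}, the direct method and strict convexity of $H$ give a unique minimizer.

\begin{definition}
The pair $(\Phi,U)$ \emph{solves} (\ref{fpk}) if, for every $s\in[0,T)$ and $\varrho_0\in\mathscr D_2$,
\[
\lim_{h\downarrow0}\ \max_{k:\,t_k\le T}\|\varrho_k-S_{kh}\varrho_0\|_1=0 .
\]
\end{definition}

Suppose that $\Phi_{t\#}(e^{-U}\dd x)=e^{-\psi_t}\dd y$, with $\psi_t$ finite almost everywhere and bounded below. Then $\varrho\mapsto\mu=\Phi_{t\#}\varrho$ is an $L^1$-isometry of $\mathscr D_2$ onto itself, and $F(\varrho)=\int(\psi_t+\log\mu)\mu$. So in the coordinates $y$, the recursion (\ref{rec}) is exactly (\ref{jko}) with $\psi=\psi_{t_k}$. This is the sense in which we bring a system to JKO canonical form.

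\section{Main Results}
We first derive estimates for (\ref{rec}) that need no differentiability of the chart. We then construct the chart, prove convergence, and finally treat nondegenerate noise.

\subsection{Conditions for Optimality}
Step $k$ of (\ref{rec}) minimizes $\int c_k\,\dd\pi+F(\varrho)$ over $\varrho$ and over couplings $\pi$ of $\varrho_{k-1}$ and $\varrho$, where
\[
c_k(x,x'):=\frac{|\Phi_{t_k}(x')-\Phi_{t_{k-1}}(x)|^2}{2h}.
\]
Let $\pi_k$ be an optimal coupling, and let $\mathcal A_k:=\sum_{j\le k}\int c_j\,\dd\pi_j$.

\begin{lemma}\label{apriori}
Suppose $K:=1+M(\varrho_0)+[F(\varrho_0)]_+$ is finite. Then, with $C$ independent of $h$, $s$ and $\varrho_0$,
\[
M(\varrho_k)+\mathcal A_k\le CK,\qquad F(\varrho_k)+\mathcal A_k\le F(\varrho_0)+CKkh .
\]
\end{lemma}
\begin{proof}
Compare $\varrho_j$ with the push-forward of $\varrho_{j-1}$ under the time-$h$ flow of $\bar b$. Both its cost and its change in $F$ are at most $Ch(1+M(\varrho_{j-1}))$. Hence
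\[
F(\varrho_k)+\mathcal A_k\le F(\varrho_0)+Ch\sum_{j<k}(1+M(\varrho_j)).
\]
The triangle and Cauchy-Schwarz inequalities give
\begin{equation}
W^2(\Phi_{t_k\#}\varrho_k,\Phi_{s\#}\varrho_0)\le2kh\,\mathcal A_k, \label{tri}
\end{equation}
so $M(\varrho_k)\le C(1+M(\varrho_0)+\mathcal A_k)$. Now use $F\ge-\epsilon M-C_\epsilon$ with small $\epsilon$, and the discrete Gronwall inequality.
\end{proof}

Part (i) of the next lemma is the $L^1$-contraction principle of \cite{jkt}. We include a proof because our cost is only continuous.

\begin{lemma}\label{opt}
Let $U=0$.

(i) The map $\varrho_{k-1}\mapsto\varrho_k$ does not increase $L^1$ distances.

(ii) Let $X_t$ be the flow of $b$. If $c_k(x,X_h(x))\le h/2$ for all $x$, then $\|\varrho_k\|_2\le e^{Ch}\|\varrho_{k-1}\|_2$.
\end{lemma}
\begin{proof}
Write $c,\pi,\varrho$ for $c_k,\pi_k,\varrho_k$. Take a Borel set $G\subset\R^{2n}$ and a ball $B$. Modify $\pi$ by sending a fraction $\epsilon$ of the mass of $\pi|_G$ to a uniformly distributed destination in $B$. The derivative of the objective at $\epsilon=0+$ is nonnegative. Computing it by monotone convergence shows that $\log\varrho$ is locally integrable and that
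\[
\int_G\big[c(x,x')+\log\varrho(x')\big]\dd\pi\le\int_G\frac1{|B|}\int_B\big[c(x,x'')+\log\varrho(x'')\big]\dd x''\,\dd\pi .
\]
Let $G$ be arbitrary and let $B$ range over rational balls. By Lebesgue's differentiation theorem there is a null set $\mathcal N$ such that, for $\pi$-a.e.\ $(x,x')$,
\begin{equation}
c(x,x')+\log\varrho(x')=\lambda(x):=\inf_{x''\notin\mathcal N}\big[c(x,x'')+\log\varrho(x'')\big]. \label{kkt}
\end{equation}
This remains true if $\mathcal N$ is replaced by a larger null set.

(i) Mark a second solution with tildes, and use a common $\mathcal N$. Let $P:=\{\varrho>\tilde\varrho\}$ and $Q:=\{\lambda>\tilde\lambda\}$. By (\ref{kkt}), $x'\in P$ implies $x\in Q$ for $\pi$-a.e.\ pair, and $x\in Q$ implies $x'\in P$ for $\tilde\pi$-a.e.\ pair. Hence $\int_P(\varrho-\tilde\varrho)\le\int_Q(\varrho_{k-1}-\tilde\varrho_{k-1})$, which proves (i).

(ii) Since $X_h(x)\notin\mathcal N$ for a.e.\ $x$, (\ref{kkt}) gives $\varrho(x')\le e^{h/2}\varrho(X_h(x))$ for $\pi$-a.e.\ pair. For $q:=\min\{\varrho,L\}$, boundedness of $\nabla\cdot b$ yields
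\[
\|q\|_2^2\le\int q\varrho\le e^{h/2}\int(q\circ X_h)\,\varrho_{k-1}\le e^{Ch}\|q\|_2\|\varrho_{k-1}\|_2 .
\]
Let $L\to\infty$.
\end{proof}

\subsection{Construction of the Coordinates}
In this subsection $\rank\sigma(x)<n$ for a.e.\ $x$. We call a chart \emph{smooth} if it is a smooth family of orientation-preserving diffeomorphisms. Its \emph{potential} is $\psi_t:=(\log\det D\Phi_t)\circ\Phi_t^{-1}$, so that $\Phi_{t\#}\dd x=e^{-\psi_t}\dd y$. Its \emph{frame} is the $n\times(1+m)$ matrix
\[
E:=\big[\ \partial_t\Phi+D\Phi\,b\ ,\ D\Phi\,\sigma\ \big].
\]
We call the last $m$ columns the noise block, and write $e_0$ for the first basis vector of $\R^{1+m}$. Along a controlled path $\dot x=b+\sigma u$ we have $\frac{\dd}{\dd t}\Phi_t(x_t)=E(1,u)$.

The frame vanishes on the orthogonal complement of $\mathcal V:=\R\times(\ker\sigma)^\perp$. A smooth chart is \emph{short} if $\|E\|<1$ everywhere. It is \emph{$\eta$-tight} at a point if $|E\xi|>(1-\eta)|\xi|$ there for all nonzero $\xi\in\mathcal V$. Degeneracy gives $\dim\mathcal V\le n$, which is what makes tightness possible.

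We use $z=(t,y)$, with $y=\Phi_t(x)$, as the independent variable. Every modification replaces $\Phi_t$ by $\Theta_t\circ\Phi_t$, where
\begin{equation}
\Theta_t(y)=y+N^{-1}\chi(z)\,\gamma(N\ell(z))\,\nu,\qquad \ell(z)=\alpha t+\zeta\cdot y. \label{pert}
\end{equation}
Here $\nu,\zeta\in\R^n$, the cutoff $\chi\in C_c^\infty(Q;[0,1])$ is supported in a bounded open set $Q\subset(0,T)\times\R^n$, and $\gamma$ is smooth and $1$-periodic with $1+\gamma'\,\zeta\cdot\nu>0$. Comparing frames at the same $(t,x)$, the chain rule gives, as $N\to\infty$,
\begin{align}
\det D\Theta&=1+\chi\gamma'(N\ell)\,\zeta\cdot\nu+O(1/N), \label{det}\\
E_{\rm new}&=E+\chi\gamma'(N\ell)\,\nu\,(\alpha e_0+E^\top\zeta)^\top+O(1/N). \label{frame}
\end{align}
For large $N$, $\Theta_t$ is a local diffeomorphism equal to the identity outside a compact set, hence a diffeomorphism. The map $z\mapsto(t,\Theta_t(y))$, which we also denote by $\Theta$, preserves $Q$.

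\subsubsection{Folding}
The first step makes a short chart tight at most points. It is essential that the constant $\Lambda$ below does not depend on $\delta$.

\begin{lemma}\label{fold}
Let $\Phi$ be short and $\eta\in(0,1)$. Let $\mathcal C\subset(0,T)\times\R^n$ be a compact set of points $z$ on which $\rank\sigma$ is continuous and less than $n$. There is $\Lambda$ such that, for every $\delta>0$, some smooth family of diffeomorphisms $\Theta_t$ has the following properties.

(i) $\Theta=\id$ outside the $\delta$-neighborhood of $\mathcal C$, and $|\Theta-\id|+|\det D\Theta-1|\le\delta$.

(ii) $\Theta^{-1}$ is $\Lambda$-Lipschitz in $z$.

(iii) $\Theta\circ\Phi$ is short, and it is $\eta$-tight on $\Theta(\mathcal C')$ for a compact set $\mathcal C'\subset\mathcal C$ with $|\mathcal C\setminus\mathcal C'|\le\delta$.
\end{lemma}
\begin{proof}
For $\zeta\cdot\nu=0$, call $E\mapsto E+s\nu(\alpha e_0+E^\top\zeta)^\top$ a \emph{move} with parameter $s$. A move multiplies the noise block by the invertible matrix $I+s\nu\zeta^\top$, so it preserves the kernel of that block. Suppose this kernel is $\ker\sigma$, that $\xi\in\mathcal V$, and that $\nu$ is not in the range of the noise block. Then $E+s\nu\xi^\top$ is obtained from $E$ by a move. Indeed, one can choose $\zeta\perp\nu$ so that $E^\top\zeta$ and $\xi$ have the same last $m$ entries, and then choose $\alpha$ to match the first entry.

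Fix $z_0\in\mathcal C$ and let $r<n$ be the rank of $\sigma$ there. Take a singular value decomposition $E(z_0)=\sum_{j=0}^r\lambda_j\nu_j\xi_j^\top$, where the $\xi_j$ form an orthonormal basis of $\mathcal V$ and the $\nu_j$ are orthonormal. Choose $\lambda_*<1$ larger than $1-\eta$ and all $\lambda_j$. Build a binary tree with root $E(z_0)$ as follows. At level $j=0,\dots,r$, add $s\nu_j\xi_j^\top$ with
\[
s\in[s_-,s_+]:=[-\lambda_*-\lambda_j,\ \lambda_*-\lambda_j],
\]
and branch to the two endpoints. Note that $s_-<0<s_+$. Every matrix on these segments has norm at most $\lambda_*$. At the leaves, all singular values on $\mathcal V$ equal $\lambda_*$.

The range of the noise block is a proper subspace of $\R^n$. Going down from the root, we may therefore perturb the direction $\nu_j$ at each node, by an arbitrarily small amount, so that every segment is given by a move. All norms stay below one and the leaves stay $\eta$-tight. Now apply these same moves to $E(z)$ for $z$ in a small closed neighborhood of $z_0$. The norms still stay below one. For $z\in\mathcal C$ the leaves are still $\eta$-tight, because $\mathcal V$ is continuous on $\mathcal C$. By compactness both properties hold with a margin.

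Cover $\mathcal C$ by the interiors of finitely many such neighborhoods. This fixes finitely many trees, independently of $\delta$. Take a grid so fine that every cube meeting $\mathcal C$ has diameter less than $\delta$ and lies in one of the neighborhoods. In each such cube apply (\ref{pert}) with the root move of the corresponding tree. Choose $\gamma'$ of mean zero, with values in $[s_-,s_+]$, and equal to $s_\pm$ outside short intervals. Choose $\chi=1$ on most of the cube. Then $\chi\gamma'(N\ell)\in[s_-,s_+]$ everywhere. Since $\ell\ne0$, for large $N$ this function equals $s_-$ or $s_+$ on two open sets that fill the cube up to arbitrarily small measure. On the images of these two sets repeat the procedure with the two child nodes, and continue to the leaves.

Taking every $N$ large, (\ref{det}) and (\ref{frame}) give (i) and (iii). The space-time Jacobian of the composite map is arbitrarily close to a product of at most $n$ matrices $I+s(0,\nu)(\alpha,\zeta)^\top$ from the finitely many trees. Each has inverse $I-s(0,\nu)(\alpha,\zeta)^\top$. This gives (ii).
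\end{proof}

\subsubsection{Walls}
Shortness bounds the cost of controlled motions from above. To bound the cost of all motions from below, we use test functions for the Hamilton-Jacobi operators
\[
\mathcal H\varphi:=\partial_t\varphi+b\cdot\nabla\varphi+\tfrac12|\sigma^\top\nabla\varphi|^2,\qquad
\mathcal H_0\theta:=\partial_t\theta+\tfrac12|\nabla\theta|^2 .
\]
For $\varphi,\theta\in C_c^\infty([0,T]\times\R^n)$, $R\in\mathbb N$ and any chart $\Phi$, define the \emph{defect} and the error
\begin{equation}
\Gamma:=\big[(\mathcal H_0\theta)\circ\Phi-\mathcal H\varphi+\tfrac12\omega_R\big]_+,\qquad
\err(\Phi;\theta,\varphi,R):=\sup|\theta\circ\Phi-\varphi|+\|\Gamma\|_{L^2(\dd t\,\dd x)}. \label{defect}
\end{equation}
The defect is continuous and compactly supported. The error is continuous in $\Phi$ under uniform convergence.

\begin{lemma}\label{walls}
Let $\Phi$ be short with potential $\psi$, and let $\varphi$, $R$, $p\in[1,\infty)$ and $\eta>0$ be given. There are a short chart $\Phi'=\Theta\circ\Phi$, with potential $\psi'$, and a function $\theta$ such that
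\[
\err(\Phi';\theta,\varphi,R)<\eta,\qquad \psi'\ge\psi-\eta,\qquad \sup_t\|\psi'_t-\psi_t\|_p\le\eta .
\]
Moreover $\Theta=\id$ outside a compact subset of $(0,T)\times\R^n$, and $\sup|\Theta-\id|$ can be made as small as desired.
\end{lemma}
\begin{proof}
\emph{Step 1: fold.} Let $\mathcal K$ be the image, in the variable $z$, of $[0,T]\times B$, where the closed ball $B$ contains the spatial supports of $\varphi$ and $\omega_R$. Choose $\mathcal C\subset\mathcal K$ as a finite disjoint union of compact sets of constant rank less than $n$, avoiding $t=0,T$, with $|\mathcal K\setminus\mathcal C|$ small. Apply Lemma \ref{fold} with a small tightness parameter $\eta_1$. This gives a short chart $\Phi^1$ that is $\eta_1$-tight on a compact set $\mathcal G$. On the region concerned, $\dd t\,\dd x$ and Lebesgue measure in the coordinates of $\Phi^1$ are comparable, with constants depending only on $\Phi$ and $B$.

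Define $\theta^1$ by $\theta^1\circ\Phi^1=\varphi$. Its defect vanishes for $x\notin B$. Outside the $\delta$-neighborhood of $\mathcal C$, it is bounded by a constant independent of $\mathcal C$ and $\delta$. At the remaining points not in $\mathcal G$ it is at most $C(1+\Lambda^2)$, and their measure tends to zero with $\delta$. Choosing first $\mathcal C$ and then $\delta$, we make the $L^2$ norm of this defect outside $\mathcal G$ less than $\eta/4$. From now on $z$ and $E$ refer to $\Phi^1$.

\emph{Step 2: choose the desired gradient.} The vector $(1,\sigma^\top\nabla\varphi)$ lies in $\mathcal V$. By tightness, at each $z\in\mathcal G$ there is $q\in\R^n$ with
\[
E^\top q=(1,\sigma^\top\nabla\varphi),\qquad |q|^2\le(1-\eta_1)^{-2}(1+|\sigma^\top\nabla\varphi|^2).
\]
Put $q_0:=\partial_t\varphi+b\cdot\nabla\varphi-1$. Then, with $C$ depending only on $\sigma$ and $\varphi$,
\begin{equation}
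q_0+\tfrac12|q|^2\le\mathcal H\varphi-\tfrac12+C\eta_1 . \label{good}
\end{equation}
The difference $(\alpha,\zeta):=(q_0,q)-\dd\theta^1(z)$ is bounded on $\mathcal G$. The chain rule gives $\partial_t\theta^1e_0+E^\top\nabla\theta^1=(\partial_t\varphi+b\cdot\nabla\varphi,\sigma^\top\nabla\varphi)$, and therefore
\begin{equation}
\alpha e_0+E(z)^\top\zeta=0. \label{annih}
\end{equation}

\emph{Step 3: insert walls.} Fix a small $\epsilon>0$ and $\kappa\in C_c^\infty((0,1);[0,2])$ with integral one. Define $1$-periodic functions $\gamma,\tilde\gamma$, vanishing at $0$, by
\[
\gamma'(s)=\epsilon^{-4}\kappa(s/\epsilon^5)-\epsilon,\qquad
\tilde\gamma'(s)=1-\epsilon^{-1}\kappa(s/\epsilon),\qquad s\in[0,1].
\]
The increasing map $s\mapsto s+\gamma(s)$ sends $[\epsilon^5,1]$ into $[\epsilon,1]$. Hence
\begin{equation}
\tilde\gamma'(s+\gamma(s))=1\quad\text{unless } s\in(0,\epsilon^5)+\mathbb Z. \label{stair}
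\end{equation}

Take a grid of side $d$. For each cube $Q$ meeting $\mathcal G$, pick $z_Q\in Q\cap\mathcal G$ and take $(\alpha,\zeta)$ from Step 2 at $z_Q$. If $\zeta=0$, then $\alpha=0$ by (\ref{annih}), and we change nothing in $Q$. Otherwise apply (\ref{pert}) in $Q$ with $\nu=\zeta/|\zeta|^2$, and set there
\[
\theta:=\theta^1+N^{-1}\tilde\chi\,\tilde\gamma(N\ell).
\]
The cutoff $\tilde\chi$ is supported in the interior of $\{\chi=1\}$ and equals one on most of $Q$. Elsewhere put $\theta:=\theta^1$. This defines $\Phi'$ and $\theta$, and $\sup|\theta\circ\Phi'-\varphi|=O(1/N)$. For the rest of the proof, $\Theta$ denotes this second modification. We choose $\epsilon$, $d$, the cutoffs and $N$ in this order.

By (\ref{frame}) and (\ref{annih}), the frame changes by at most $2\epsilon^{-4}\|E(z)-E(z_Q)\|+O(1/N)$. So $\Phi'$ is short when $d$ is small and $N$ is large.

Call $\{z\in Q:N\ell(z)\in(0,\epsilon^5)+\mathbb Z\}$ the \emph{walls}. For large $N$, each time slice of the union of all walls has measure $O(\epsilon^5)$. On the walls $|\dd\theta(\Theta z)|=O(\epsilon^{-1})$, so they contribute $O(\epsilon^{-2}\epsilon^{5/2})$ to $\|\Gamma\|_2$.

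If $\tilde\chi(\Theta z)\ne0$ and $N$ is large, then $\chi(z)=1$ and $N\ell(\Theta z)=N\ell(z)+\gamma(N\ell(z))$. Off the walls, (\ref{stair}) thus gives
\[
\dd\theta(\Theta z)=\dd\theta^1(z)+\tilde\chi(z)(\alpha,\zeta)+O(1/N).
\]
Where $\tilde\chi=1$, and in the cubes with $\zeta=0$, this equals $(q_0,q)(z_Q)+o(1)$ as $d\to0$ and $N\to\infty$. There $\Gamma\le C\eta_1+o(1)$ by (\ref{good}). On the rest of the cubes, off the walls, $\Gamma$ is bounded and the measure is as small as we wish. Outside the cubes Step 1 applies. Altogether $\err(\Phi';\theta,\varphi,R)<\eta$, provided $\eta_1$ was chosen small at the outset.

\emph{Step 4: estimate the potential.} Any modification $\Theta$ replaces $\psi_t$ by $(\psi_t+\log\det D\Theta_t)\circ\Theta_t^{-1}$. All changes occur in a fixed bounded set, on which the potential being modified is uniformly continuous. So the change in Step 1 is uniformly small when $\delta$ is small. In Step 3, (\ref{det}) gives $|\det D\Theta-1|\le2\epsilon$ off the walls, and $1-2\epsilon\le\det D\Theta\le3\epsilon^{-4}$ on them. Each time slice of the image of the walls therefore has measure $O(\epsilon)$. Thus the potential decreases by at most $O(\epsilon)$, and it changes by $O(\epsilon^{1/p}|\log\epsilon|)$ in $L^p$.
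\end{proof}

\subsubsection{Overall scheme}
We now apply Lemma \ref{walls} infinitely many times.

\begin{proposition}\label{limit}
There are short charts $\Phi^j$ converging uniformly to a chart $\Phi$ with the following properties.

(a) Along every path $\dot x=b+\sigma u$ with $u$ continuous,
\[
|\Phi_t(x_t)-\Phi_s(x_s)|\le\int_s^t\sqrt{1+|u_r|^2}\,\dd r .
\]

(b) For all $\varphi$, $R$ and $\eta>0$, there is $\theta$ such that $\err(\Phi;\theta,\varphi,R)\le\eta$, and the same bound holds for $\Phi^j$ for all large $j$.

(c) $\Phi_{t\#}\dd x=e^{-\psi_t}\dd y$, where $\psi$ is bounded below and $\psi_t$ is bounded in $L^p_{\rm loc}$, uniformly in $t$, for every $p<\infty$.
\end{proposition}
\begin{proof}
Start from $\Phi^0_t:=cX_{-t}$, where $X_t$ is the flow of $b$. The first column of its frame is zero, and the noise block is bounded by $Cc$. So $\Phi^0$ is short for small $c>0$. Its potential $\psi^0$ is bounded.

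For each ball of integer radius, choose a countable $C^1$-dense set among the functions $\varphi$ with spatial support in that ball. List the resulting pairs $(\varphi,R)$ as $(\varphi_j,R_j)_{j\ge1}$, each pair occurring infinitely often. Obtain $\Phi^j$ and $\theta_j$ from $\Phi^{j-1}$ by Lemma \ref{walls}, with $p=j$ and $\eta=2^{-j}$. Take the displacement so small that the chart and its inverse both change by at most $2^{-j}$ uniformly, and that
\[
\err(\Phi^j;\theta_i,\varphi_i,R_i)<2^{-i}\quad\text{for all } i\le j .
\]
This is possible because the conditions with $i<j$ are open and finite in number.

The charts and their inverses converge uniformly to continuous maps, which are inverse to each other. Property (a) holds for short charts and passes to the limit. With $u=0$ it shows that $\Phi$ is a chart, with $\bar b=b$. Property (b) holds for the listed pairs, and hence for all pairs by $C^1$ approximation.

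The potentials $\psi^j$ are at least $\inf\psi^0-1$. They are Cauchy in every $L^p_{\rm loc}$, uniformly in $t$; call the limit $\psi$. Then $e^{-\psi^j_t}\to e^{-\psi_t}$ in $L^1_{\rm loc}$, while $\Phi^j_{t\#}\dd x\to\Phi_{t\#}\dd x$ vaguely. This proves (c).
\end{proof}

\subsection{Convergence}
Properties (a) and (b) bound the transport cost from above and from below. For the test function $-\log\rho$, the two bounds match.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, and let $\rank g(x)<n$ for a.e.\ $x$. There are a chart $\Phi$ and a potential $\psi$, bounded below and with $\psi_t\in L^p_{\rm loc}$ for all $p<\infty$, with the following property. For every $s\in[0,T)$ and $\rho_0\in\mathscr D_2$, the JKO recursion (\ref{jko}) with $\psi=\psi_{t_k}$ and $\mu_0=\Phi_{s\#}\rho_0$ satisfies
\[
\lim_{h\downarrow0}\ \max_{k:\,t_k\le T}\big\|\mu_k-\Phi_{t_k\#}S_{kh}\rho_0\big\|_1=0 .
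\]
\end{theorem}
\begin{proof}
Take $\Phi$ and $\psi$ from Proposition \ref{limit}. By Section III, we must show that $(\Phi,0)$ solves (\ref{fpk}). By Lemma \ref{opt}(i) we may assume $\varrho_0=\rho_0\in\mathscr S$. Lemmas \ref{apriori} and \ref{opt}(ii) then bound $M(\varrho_k)$, $\mathcal A_k$ and $\|\varrho_k\|_2$ uniformly in $h$ and $k$.

Let $\rho(t):=S_{t-s}\rho_0$. Put $\varphi:=-\omega_R\log\rho$, extended smoothly to $t<s$, and $u:=\sigma^\top\nabla\varphi$. Given $\eta$, take $\theta$ from Proposition \ref{limit}(b), with defect $\Gamma$. Below, a function integrated against $\varrho_j$ is evaluated at time $t_j$. The terms $O(h)$ are uniform in $k$, for fixed $R$ and $\theta$.

\emph{Upper bound.} Compare $\varrho_{j+1}$ with the push-forward of $\varrho_j$ under the flow of $b+\sigma u$ from $t_j$ to $t_{j+1}$. By (a) and the Cauchy-Schwarz inequality, this competitor has cost at most $\frac h2\int(1+|u|^2)\varrho_j+O(h^2)$. Its entropy is $H(\varrho_j)-h\int\nabla\cdot(b+\sigma u)\,\varrho_j+O(h^2)$. Summing,
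\begin{equation}
H(\varrho_k)+\mathcal A_k\le H(\varrho_0)+h\sum_{j<k}\int\Big[\frac{1+|u|^2}2-\nabla\cdot(b+\sigma u)\Big]\varrho_j+O(h). \label{upper}
\end{equation}

\emph{Lower bound.} Taylor's formula and Young's inequality give, for all $y,y'$,
\[
\theta(t+h,y')-\theta(t,y)\le h\,\mathcal H_0\theta(t,y)+\frac{|y'-y|^2}{2h}+C\big(h^2+|y'-y|^2\big).
\]
Put $t=t_j$, $y=\Phi_{t_j}(x)$ and $y'=\Phi_{t_{j+1}}(x')$, integrate against $\pi_{j+1}$, and sum. The remainders add up to at most $C(Th+2h\mathcal A_k)$. By (\ref{defect}),
\begin{equation}
\int\varphi\varrho_k-\int\varphi\varrho_0\le\mathcal A_k+h\sum_{j<k}\int\Big[\mathcal H\varphi-\frac{\omega_R}2+\Gamma\Big]\varrho_j+2\eta+O(h). \label{lower}
\end{equation}

\emph{Conclusion.} Adding (\ref{upper}) and (\ref{lower}) cancels $\mathcal A_k$:
\[
H(\varrho_k)+\int\varphi\varrho_k\le H(\varrho_0)+\int\varphi\varrho_0+h\sum_{j<k}\int(r+\Gamma)\varrho_j+2\eta+O(h),
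\]
where
\[
r:=\partial_t\varphi+b\cdot\nabla\varphi+|u|^2-\nabla\cdot(b+\sigma u)+\tfrac12(1-\omega_R).
\]
For $|x|<R$ we have $\varphi=-\log\rho$, and (\ref{div}) reads $\partial_t\rho+\nabla\cdot(\rho(b+\sigma u))=0$. Dividing by $\rho$ shows that $r=0$ there.

For $|x|\ge R$, (F1) gives $|r|+|\varphi+\log\rho|\le C(1+|x|)$, with $C$ independent of $R$. By the second moment bound, this region contributes at most $C/R$. The term with $\Gamma$ is at most $Ch\sum_j\|\Gamma(t_j,\cdot)\|_2$. This is a Riemann sum of a continuous function, with limit at most $C\sqrt T\eta$. Therefore
\[
\limsup_{h\downarrow0}\ \max_kD_{\rm KL}\big(\varrho_k\,\|\,\rho(t_k)\big)\le C(1/R+\eta).
\]
The left side does not depend on $R$ or $\eta$, so it is zero. Pinsker's inequality completes the proof.
\end{proof}

\begin{corollary}\label{idle}
Let (\ref{sde}) be any system satisfying Assumption \ref{A}, and append the state equation $\dd x_{n+1}=0$. The conclusion of Theorem \ref{main} holds for the augmented system on $\R^{n+1}$. In particular, the solution of (\ref{fpk}) is the $L^1$ limit of the $x$-marginals of the JKO iterates.
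\end{corollary}
\begin{proof}
The augmented noise matrix has rank less than $n+1$. Start from the product of $\rho_0$ and a Gaussian PDF in $x_{n+1}$.
\end{proof}

The limit potential is rough, so we do not claim that (\ref{canon}) has a classical meaning for it. The intermediate potentials $\psi^j$ are smooth with bounded spatial derivatives, and they give a statement about ordinary SDEs.

\begin{corollary}\label{dense}
In the setting of Theorem \ref{main}, let $y^j$ solve $\dd y=-\nabla\psi^j_t(y)\,\dd t+\sqrt2\,\dd w$ in $\R^n$, with $y^j(0)\sim\Phi^j_{0\#}\rho_0$. Let $\varrho^j(t)$ be the PDF of $(\Phi^j_t)^{-1}(y^j(t))$. Then, for every $\rho_0\in\mathscr D_2$,
\[
\lim_{j\to\infty}\ \sup_{t\le T}\|\varrho^j(t)-S_t\rho_0\|_1=0 .
\]
\end{corollary}
\begin{proof}
Both evolutions contract $L^1$, so assume $\rho_0\in\mathscr S$. Since $\Phi^j_0=c\,\id$, the argument for (F1) applies to $y^j$ and justifies the integrations by parts below.

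Write $\varrho=\varrho^j$. In the coordinates $y$, the law $\varrho e^{-\psi^j}$ moves with velocity $v=-\nabla_y\log\varrho$. The push-forward of Lebesgue measure satisfies $\partial_te^{-\psi^j}+\nabla_y\cdot(e^{-\psi^j}Ee_0)=(\nabla\cdot b)e^{-\psi^j}$. Also $\int\nabla\cdot(\sigma u)\varrho\,\dd x=\int v\cdot E(0,u)\varrho\,\dd x$ for smooth compactly supported $u$. Since $\|E\|\le1$,
\begin{align*}
\frac{\dd}{\dd t}H(\varrho)&=\int\big[-|v|^2+v\cdot E(1,u)-\nabla\cdot(b+\sigma u)\big]\varrho
\le\int\Big[-\frac{|v|^2}2+\frac{1+|u|^2}2-\nabla\cdot(b+\sigma u)\Big]\varrho,\\
\frac{\dd}{\dd t}\int(\theta\circ\Phi^j)\varrho&\le\int\Big[(\mathcal H_0\theta)\circ\Phi^j+\frac{|v|^2}2\Big]\varrho,\\
\frac{\dd}{\dd t}\int\varrho^2&=\int\big[-2|v|^2+2v\cdot Ee_0-\nabla\cdot b\big]\varrho^2\le C\int\varrho^2 .
\end{align*}
These are the continuous-time forms of (\ref{upper}), (\ref{lower}) and Lemma \ref{opt}(ii). The first, with $u=0$, bounds second moments uniformly in $j$, as in Lemma \ref{apriori}. The conclusion of the proof of Theorem \ref{main} now applies, using Proposition \ref{limit}(b) for $\Phi^j$.
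\end{proof}

\subsection{Rigidity for Nondegenerate Noise}
Without a spare direction, rough coordinates are of no help.

\begin{theorem}\label{rigid}
Let Assumption \ref{A} hold with $a$ uniformly positive definite, and suppose that $(\Phi,U)$ solves (\ref{fpk}). Then each $\Phi_t$ is a smooth isometry from $(\R^n,a^{-1})$ onto Euclidean space, and the flow of $b+a\nabla U$ consists of isometries of $(\R^n,a^{-1})$. Consequently, in the coordinates $\bar x=\Phi_0(x)$, equation (\ref{fpk}) is the FPK equation of
\begin{equation}
\dd\bar x=(\Omega\bar x-\nabla\Psi(\bar x))\,\dd t+\sqrt2\,\dd w \label{rot}
\end{equation}
for a constant skew-symmetric matrix $\Omega$ and a smooth function $\Psi$.
\end{theorem}
\begin{proof}
\emph{Step 1: $\Phi$ is locally Lipschitz on $[0,T)\times\R^n$.} Let $x$ lie in a bounded set, let $\tau\le1$ and $s+\tau\le T$, and write $p_\tau=p_\tau(x,\cdot)$. By (F2), $F(p_\tau)=-\frac n2\log\tau+O(1)$. Run (\ref{rec}) from $p_{\tau/2}$ at time $s+\tau/2$ until time $s+\tau$, and let $h\downarrow0$. Lemma \ref{apriori}, (\ref{tri}), and lower semicontinuity of $W$ and $F$ give
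\[
W^2(\Phi_{s+\tau\#}p_\tau,\Phi_{s+\tau/2\#}p_{\tau/2})\le\tau\big[F(p_{\tau/2})-F(p_\tau)+C\tau(1+|\log\tau|)\big]\le C\tau .
\]
Sum the distances over $\tau,\tau/2,\tau/4,\dots$. The measures tend to the point mass at $\Phi_s(x)$, so
\[
\int|\Phi_{s+\tau}(x'')-\Phi_s(x)|^2p_\tau(x,x'')\,\dd x''\le C\tau .
\]
Let $|x-x'|=\sqrt\tau$. Both $p_\tau(x,\cdot)$ and $p_\tau(x',\cdot)$ are at least $C^{-1}\tau^{-n/2}$ on the ball of radius $\sqrt\tau$ about $x$. Averaging over that ball gives $|\Phi_s(x)-\Phi_s(x')|\le C|x-x'|$. Finite speed then gives the local Lipschitz property in time.

\emph{Step 2: the limiting optimality condition.} Let $v_k(x')$ be the conditional mean of $(\Phi_{t_k}(x')-\Phi_{t_{k-1}}(x))/h$ under $\pi_k$, given $x'$. By Lemma \ref{apriori}, $h\sum_k\int|v_k|^2\varrho_k\le C$ when $\varrho_0\in\mathscr S$. Displace $x'$ along smooth compactly supported vector fields. Since $\Phi_{t_k}$ is locally Lipschitz, hence differentiable a.e., optimality gives
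\begin{equation}
\varrho_kD\Phi_{t_k}^\top v_k=-\nabla\varrho_k-\varrho_k\nabla U \label{el}
\end{equation}
in the sense of distributions. For $\theta\in C_c^\infty((s,T)\times\R^n)$, Taylor's formula and telescoping give
\begin{equation}
h\sum_k\int\big[(\partial_t\theta)\circ\Phi+v_k\cdot(\nabla\theta)\circ\Phi\big]\varrho_k=O(h). \label{cont}
\end{equation}

Interpolate $\varrho_k$, $v_k$ and $D\Phi_{t_k}$ as piecewise constant functions of time. As $s$ varies, the distance from a fixed $t$ to the next grid time is equidistributed in $[0,h)$. By continuity of translations in $L^1$, there is thus a sequence $h\downarrow0$ along which, for a.e.\ $s$, the interpolated Jacobians converge to $D\Phi$ in $L^1_{\rm loc}$. Fix such an $s$, and let $\rho=S_{t-s}\varrho_0$. Along a further subsequence, $\sqrt{\varrho_k}v_k$ converges weakly in $L^2$ to some $\sqrt\rho\,v$, while $\sqrt{\varrho_k}\to\sqrt\rho$ strongly.

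Pass to the limit in (\ref{el}) and (\ref{cont}). From the latter subtract (\ref{div}), tested with the Lipschitz function $\theta\circ\Phi$. For a.e.\ $t>s$ and all $\theta\in C_c^\infty(\R^n)$ we obtain $v\in L^2_{\rm loc}$ and
\begin{equation}
D\Phi^\top v=-\nabla(\log\rho+U),\qquad
\int\nabla\theta(\Phi_t)\cdot\big[v-\partial_t\Phi-D\Phi\,(b-a\nabla\log\rho)\big]\rho\,\dd x=0 . \label{lim}
\end{equation}

For a.e.\ $t$, this holds simultaneously for a countable dense set of $s<t$ and a countable $C^1_{\rm loc}$-dense set of $\varrho_0\in\mathscr S$. Fix such a $t$. As $s\uparrow t$, we have $\rho\to\varrho_0$ in $C^1_{\rm loc}$. On any ball we can therefore make $\nabla(\log\rho+U)$ uniformly close to each coordinate vector. The first identity in (\ref{lim}) then shows that $D\Phi$ is invertible a.e., with $D\Phi^{-1}\in L^2_{\rm loc}$. Eliminating $v$ gives
\begin{equation}
\int\nabla\theta(\Phi_t)\cdot\Big[(D\Phi\,a-D\Phi^{-\top})\nabla\rho-(\partial_t\Phi+D\Phi\,b+D\Phi^{-\top}\nabla U)\rho\Big]\dd x=0 . \label{star}
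\end{equation}
This is linear in $\rho$ and continuous under $C^1_{\rm loc}$ convergence. Hence it holds for every smooth function $\rho$.

\emph{Step 3: blow-up.} Let $x_0$ be a point of differentiability of $\Phi_t$, with invertible Jacobian $L$, and a Lebesgue point of the coefficients in (\ref{star}). For $\phi\in C_c^\infty(\R^n)$ take
\[
\rho(x)=r\phi\big((x-x_0)/r\big),\qquad \theta(y)=r\phi\big(L^{-1}(y-\Phi_t(x_0))/r\big).
\]
Divide (\ref{star}) by $r^n$ and let $r\downarrow0$. The result is $\int\nabla\phi\cdot(a-L^{-1}L^{-\top})\nabla\phi=0$ for all $\phi$. Hence $D\Phi_t^\top D\Phi_t=a^{-1}$ almost everywhere.

For $n\ge2$, a locally Lipschitz homeomorphism with $\|D\Phi_t\|^n\le C|\det D\Phi_t|$ a.e.\ is quasiconformal. Its inverse lies in $W^{1,n}_{\rm loc}$, and both maps preserve null sets \cite{vaisala}. For $n=1$ these conclusions follow from monotonicity. So $\Phi_t$ and its inverse are both $1$-Lipschitz between $(\R^n,a^{-1})$ and Euclidean space. By continuity, $\Phi_t$ preserves distances for every $t$. It is smooth by the Myers-Steenrod theorem.

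Now $D\Phi^{-\top}=D\Phi\,a$, and (\ref{star}) reduces to $\partial_t\Phi+D\Phi\,(b+a\nabla U)=0$ a.e. Thus the flow of $b+a\nabla U$ is $\Phi_t^{-1}\circ\Phi_0$, an isometry. In the coordinates $\bar x$, this vector field therefore has the form $\Omega\bar x+\bar c$, with $\Omega$ skew-symmetric. Finally, write (\ref{div}) as
\[
\partial_t\rho=\nabla\cdot\big(a(\nabla\rho+\rho\nabla U)\big)-\nabla\cdot\big((b+a\nabla U)\rho\big).
\]
This is the FPK equation of (\ref{rot}) with $\Psi=\psi_0-\bar c\cdot\bar x$, where $e^{-\psi_0}\dd\bar x=\Phi_{0\#}(e^{-U}\dd x)$.
\end{proof}

Conversely, by It\^o's formula, $y=e^{-t\Omega}\bar x$ turns (\ref{rot}) into (\ref{canon}) with $\psi_t(y)=\Psi(e^{t\Omega}y)$. For nondegenerate noise, a rotating frame of the kind used in \cite{hg} is thus essentially the only possibility.

\section{Examples}
\subsection{Linear Gaussian System}
Consider $\dd x=Ax\,\dd t+B\,\dd w$. If $BB^\top$ is invertible, then $\bar x=(BB^\top/2)^{-1/2}x$ satisfies (\ref{rot}), as one sees by splitting its drift matrix into symmetric and skew-symmetric parts. The planar example of \cite{ch} has instead
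\[
A=\begin{pmatrix}-10&5\\-30&0\end{pmatrix},\qquad B=\begin{pmatrix}2\\2.5\end{pmatrix}.
\]
Its noise has rank one. So no smooth change of coordinates, and in particular no linear one, can give it the isotropic noise of (\ref{canon}). Theorem \ref{main} shows that it nevertheless has a JKO canonical form in the plane. Stability and controllability play no role.

\subsection{Nonlinear non-Gaussian System}
Consider the Kramers system
\[
\dd q=p\,\dd t,\qquad \dd p=-(\nabla V(q)+p)\,\dd t+\sqrt2\,\dd w,
\]
where $V$ is smooth with bounded derivatives of each order at least two. Theorem \ref{main} applies on the phase space itself. The Kramers equation is thus a limit of Euclidean JKO steps, in coordinates that do not depend on $h$.

In contrast, take $g=\sqrt2I$ and $f(x_1,x_2)=(\sin x_2-x_1,\,-x_2)$. The curl of $f$ is $-\cos x_2$, which is not constant. By Theorem \ref{rigid}, no pair $(\Phi,U)$ on $\R^2$ solves its FPK equation. By Corollary \ref{idle}, a pair on $\R^3$ does. So the idle state is needed in general.

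\section{Conclusions}
Under Assumption \ref{A}, the Euclidean JKO recursion solves every FPK equation in suitable moving coordinates, with at most one additional state. For degenerate noise no additional state is needed. For uniformly nondegenerate noise, it can be avoided only for gradient systems seen from a rigidly moving frame. These results are structural. The construction gives no rate in $h$, and it does not address the point cloud discretization of \cite{ch}. It remains open how much H\"older regularity the coordinates can have, and what rate of convergence that regularity would allow.

\end{document}
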